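# LEAST DISTANCE BASED INEFFICIENCY MEASURES ON RANDOM DATA: A CONSISTENCY CRITERION AND OPTIMAL RATES FOR SMOOTH TECHNOLOGIES

Claude

*Autonomous unpublished manuscript*

**Abstract** Ando, Kai, Maeda and Sekitani revised Briec's least distance measure so that it detects slacks and remains weakly monotonic. We ask whether the detection of slacks survives sampling. We assume variable returns to scale and $J$ independent DMUs whose density is bounded above and away from zero on a convex body in $\mathbb R^n$. We give a necessary and sufficient condition for consistency of the sample score. If Briec's projection lies inside a non-flat sampled part of the weakly efficient frontier, the revised score converges in probability to Briec's score, whatever the slack. Restricting the multipliers of the targets restores consistency for every convex body. For smooth bodies and $n\ge3$, the minimax rate in the uniform norm is $(\log J/J)^{2\beta/(n+(n+2)\beta)}$, where $\beta\in(0,1]$ describes how the multipliers approach zero. At best, this is the square root of the rate available for Briec's measure.

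**Keywords:** DEA, least distance, strongly efficient frontier, consistency, minimax rate

## 1. Introduction

Data Envelopment Analysis (DEA) compares each Decision Making Unit (DMU) with a frontier built from finitely many observations. Briec [8] scores a DMU by its least distance to the weakly efficient frontier, so a DMU with large slacks may receive the best score. The least distance to the strongly efficient frontier $E$ avoids this defect, but Ando et al. [1] show that it is not monotonic. They recover weak monotonicity by taking the distance between $E$ and the set of activities that the DMU dominates. Later studies obtain monotonicity in special models [2], or strong monotonicity by changing the frontier or the measure [3, 12, 13, 17]. These are results about a fixed data set.

When the DMUs are a sample, a DEA score is an estimate. Consistency and rates are known for radial and directional distances [14, 18]; see [19] for a recent survey. Optimal Hausdorff rates are known for the convex hull of the sample [9, 10]. These results locate the boundary of the production possibility set, but they do not tell which part of the boundary is strongly efficient. Stability theory in vector optimization [15] places the limits of efficient sets between the strongly and the weakly efficient frontier. The difference between these two frontiers is the reason for the measure of [1].

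What, then, does that measure estimate? We know of no earlier treatment of this question. We answer it under variable returns to scale (VRTS), for independent DMUs whose density is bounded above and away from zero on a convex body.

First, the lower limit of the sample score is almost surely the score relative to the sampled part of the *weakly* efficient frontier. This gives an exact criterion for consistency (Proposition 3.2). Where that part is not flat, the sample efficient frontier fills it, and the revision of [1] disappears in the limit. At inefficient points inside a flat piece, the score has no limit in probability (Propositions 3.3 and 3.4).

Second, a slowly vanishing lower bound on the multipliers of the targets gives a consistent estimator. A variant satisfies Axioms A, B and C of [1] in every sample and is consistent at every interior activity (Propositions 4.1 and 4.3). Multiplier bounds go back to assurance regions [20], and have been combined with closest targets to express expert preferences [16]. Here they serve a statistical purpose.

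Third, for smooth supports with at least three variables, this method attains the minimax rate, including its logarithmic factor (Propositions 5.2 and 5.3). The rate is polynomially slower than that of Briec's measure, so every estimator pays for the detection of slacks.

Section 2 sets up the model. Section 3 studies the usual sample scores, Section 4 revises them, and Section 5 determines the rates. Section 6 concludes.

## 2. Least Distance Based Inefficiency Measures on Random Data

An activity with $N$ inputs and $M$ outputs is written $z=(-x,y)\in\mathbb R^n$, where $n=N+M\ge2$. Thus larger is better in every coordinate. We write $|\cdot|$ for the Euclidean norm, $\mathbf 1_i$ for the $i$th unit vector and $\mathbf 1$ for the vector of ones. A *normal* of a convex set at $u$ is a nonzero vector $v$ such that $u$ maximizes $v\cdot z$ over the set.

**Standing assumption.** $K$ is a compact convex set with nonempty interior and diameter at most $R$. The DMUs $Z_1,Z_2,\dots$ are independent with a common law $\mu$. Its density vanishes outside $K$ and lies in $[a,b]$ on $K$, where $0<a\le b<\infty$.

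The production possibility set is $T=K-\mathbb R^n_+$. Its weakly efficient frontier is $E^w=\partial T$. Its strongly efficient frontier $E\subseteq K$ consists of the undominated points. The sampled part of $E^w$ is the compact set
$$W=K\cap E^w=\{u\in K\mid K\text{ has a nonnegative normal at }u\}.$$
Let $K_J$ be the convex hull of $Z_1,\dots,Z_J$, where $J\ge2$. The VRTS model is $T_J=K_J-\mathbb R^n_+$, with strongly efficient frontier $E_J$.

For $p\in[1,\infty]$ and a nonempty set $A$, let
$$\bar f^p(z;A)=\inf_{u\in A}\|u-z\|_p,\qquad \hat f^p(z;A)=\inf_{u\in A}\|(u-z)^+\|_p. \tag{2.1}$$
Briec's measure is $f^p(z)=\bar f^p(z;E^w)$. The second expression in (2.1) is the distance between $A$ and $z-\mathbb R^n_+$, so the choice $A=E$ gives the measure of [1]. On DEA technologies it satisfies the following axioms.

**Axiom A:** the score is zero exactly on the strongly efficient frontier.

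**Axiom B:** the score is nonnegative.

**Axiom C:** the score is nonincreasing in $z$.

Throughout, $F$ denotes either $\bar f^p$ or $\hat f^p$, for any fixed $p$. We call $F(z;E)$ the *true score* and $F(z;E_J)$ the *sample score*. The measures are translation invariant, so the signs of the data play no role.

Let $\Delta(A,A')=\sup_{u\in A}\operatorname{dist}(u,A')$, with Euclidean distance. Then
$$F(z;A')\le F(z;A)+\sqrt n\,\Delta(A,A'). \tag{2.2}$$
If $z\in T$ and $u\in E^w$, the point $z+(u-z)^+$ is not interior to $T$. Hence
$$f^p(z)\le F(z;W)\le F(z;E)\qquad(z\in T). \tag{2.3}$$

For $0<\varepsilon\le n^{-1/2}$, let $E(\varepsilon)$ be the set of points at which $K$ has a unit normal with all components at least $\varepsilon$. Define $E_J(\varepsilon)$ from $K_J$ in the same way. These are nonempty compact subsets of $E$ and $E_J$, respectively. Put
$$\omega(\varepsilon)=\Delta(E,E(\varepsilon)),\qquad \varepsilon_0=\frac1{2\sqrt n},\qquad \ell_J=\frac{\log J}{J}.$$

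We use two known results. The theorem of Arrow, Barankin and Blackwell [5] says that, in a compact convex set, the points with a strictly positive normal are dense among the undominated points. Since $E$ is totally bounded, it follows that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

The second result is the net theorem for halfspaces [7]. If $tJ\ge8$, the probability that some open halfspace of measure greater than $t$ misses the sample is at most $2(2J+1)^{n+1}2^{-tJ/2}$. Thus there is a constant $A_n$ such that, with probability at least $1-J^{-2}$,
$$\text{every open halfspace missing }Z_1,\dots,Z_J\text{ has measure at most }A_n\ell_J. \tag{2.4}$$

Let $h$ and $h_J$ be the support functions of $K$ and $K_J$, and let
$$\eta_J=\Delta(K,K_J)=\max_{|v|=1}\,(h(v)-h_J(v)).$$
A cap of $K$ of depth $\eta_J$ contains a copy of $K$ scaled by $\eta_J/R$. Therefore (2.4) and the Borel–Cantelli lemma give
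$$\eta_J=O(\ell_J^{1/n})\quad\text{almost surely.} \tag{2.5}$$

Finally, let $\sigma_J(\varepsilon)$ be the supremum of $|e-u|$ over all $e\in K$ and $u\in K_J$ such that some unit normal $v$ of $K_J$ at $u$ satisfies
$$v\cdot(e-u)\ge\varepsilon|e-u|/3. \tag{2.6}$$
The left side is at most $\eta_J$, so $\sigma_J(\varepsilon)\le3\eta_J/\varepsilon$.

**Proposition 2.1.** For $0<\varepsilon\le\varepsilon_0$,
$$\Delta(E_J(\varepsilon),E)\le\sigma_J(\varepsilon),\qquad \Delta(E,E_J(\varepsilon))\le\sigma_J(\varepsilon)+\omega(2\varepsilon).$$

*Proof.* Let $u\in E_J(\varepsilon)$, with unit normal $v\ge\varepsilon\mathbf 1$. Choose $e\in E$ with $e\ge u$. Then $v\cdot(e-u)\ge\varepsilon|e-u|$, which proves the first inequality.

For the second we use the penalization of Ekeland's principle [11]. Let $e\in E(2\varepsilon)$, with unit normal $v_0\ge2\varepsilon\mathbf 1$. Let $u$ maximize $v_0\cdot u-(\varepsilon/2)|u-e|$ over $K_J$. By the optimality condition, $K_J$ has a normal $v'=v_0+(\varepsilon/2)\xi$ at $u$, where $|\xi|\le1$ and $\xi\cdot(e-u)=|e-u|$. Since $v_0\cdot(e-u)\ge0$, we have
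$$v'\ge\tfrac32\varepsilon\mathbf 1,\qquad |v'|\le\tfrac32,\qquad v'\cdot(e-u)\ge\tfrac12\varepsilon|e-u|.$$
Normalizing $v'$ shows that $u\in E_J(\varepsilon)$ and that (2.6) holds. Hence $\Delta(E(2\varepsilon),E_J(\varepsilon))\le\sigma_J(\varepsilon)$, and the triangle inequality completes the proof. □

The next statement is the known stability result (cf. [15]) in our setting.

**Proposition 2.2.** Almost surely, $\Delta(E,E_J)\to0$ and $\Delta(E_J,W)\to0$.

*Proof.* Proposition 2.1 and (2.5) give $\limsup\Delta(E,E_J)\le\omega(2\varepsilon)$ for every small $\varepsilon$, which proves the first assertion. Each $u_J\in E_J$ has a nonnegative unit normal $v_J$. Any limit point $(u,v)$ of $(u_J,v_J)$ satisfies $v\cdot u=h(v)$, so $u\in W$. □

## 3. Limitation of the Sample Scores

### 3.1. A criterion for consistency

It is well known that the DMU with the uniquely smallest value of one input is efficient under VRTS. More generally, a sample point that uniquely maximizes $v\cdot Z_j$ for some $v\ge0$ belongs to $E_J$. To locate such points we use caps of measure $1/J$, a standard device for random polytopes [6]. For a unit vector $v$, let
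$$C_J(v)=\{z\in K\mid v\cdot z\ge t_J(v)\},\qquad\text{where }\mu(C_J(v))=1/J.$$
For $0<\delta\le R$, put $\kappa(\delta)=(a/b)(\delta/R)^n$.

**Proposition 3.1.** For every $u\in W$, $J\ge2$ and $0<\delta\le R$,
$$P\{\operatorname{dist}(u,E_J)\le\delta\}\ge\kappa(\delta)/3.$$

*Proof.* Let $v\ge0$ be a unit normal at $u$, so that $u\in C_J(v)$. The set
$$S=u+(\delta/R)(C_J(v)-u) \tag{3.1}$$
is contained in $C_J(v)$, lies within $\delta$ of $u$, and has measure at least $\kappa(\delta)/J$. Consider the event that $C_J(v)$ contains exactly one sample point and that this point lies in $S$. Its probability is $J\mu(S)(1-1/J)^{J-1}\ge\kappa(\delta)/3$. On this event the point belongs to $E_J$. □

**Proposition 3.2.** For each $z$, almost surely
$$\liminf_{J\to\infty}F(z;E_J)=F(z;W),\qquad \limsup_{J\to\infty}F(z;E_J)\le F(z;E).$$
The only possible limit in probability of the sample score is $F(z;W)$. In particular, the sample score is consistent at $z$ if and only if $F(z;W)=F(z;E)$.

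*Proof.* By Proposition 2.2 and (2.2), all limit points lie in $[F(z;W),F(z;E)]$. Apply Proposition 3.1 to a point $u$ attaining $F(z;W)$. For every $J$ we obtain
$$P\{F(z;E_J)\le F(z;W)+\sqrt n\,\delta\}\ge\kappa(\delta)/3. \tag{3.2}$$
Hence, with positive probability, the event in (3.2) occurs infinitely often. The lower limit is unchanged by finite permutations of the sample, so it is almost surely constant by the Hewitt–Savage law. Letting $\delta\to0$ identifies the constant.

A limit in probability is an almost sure limit along a subsequence, and is constant for the same reason. By (3.2) it equals $F(z;W)$. The last assertion follows. □

For example, the sample scores are consistent if $K$ is strictly convex, because then $W=E$.

### 3.2. Flat and non-flat parts of the weakly efficient frontier

Call $u\in W$ an *inner point* if $W$ contains a neighborhood of $u$ in $\partial K$. Call it *flat* if some neighborhood of $u$ in $\partial K$ lies in a hyperplane. No smoothness is assumed.

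**Proposition 3.3.** If $u$ is an inner point that is not flat, then $\operatorname{dist}(u,E_J)\to0$ in probability. Consequently, if $z\in T$ and $f^p(z)$ is attained at such a point, both $\bar f^p(z;E_J)$ and $\hat f^p(z;E_J)$ converge in probability to $f^p(z)$.

*Proof.* We construct many almost disjoint caps, each of which gives a chance of an efficient point near $u$.

Fix $\delta\in(0,R]$ and write $\kappa=\kappa(\delta)$. Choose a connected neighborhood $U\subseteq W$ of $u$ in $\partial K$, lying within $\delta$ of $u$. For $u'\in U$, the set $V(u')$ of nonnegative unit normals at $u'$ is nonempty, compact and connected. This correspondence is upper semicontinuous, so $V=\bigcup_{u'\in U}V(u')$ is connected.

Take $v_0\in V(u)$, and let $g(z)=h(v_0)-v_0\cdot z$, which is nonnegative on $K$. Since $u$ is not flat, some $u'\in U$ has $\gamma=g(u')>0$. Define
$$\psi_J(v)=\max\{g(z)\mid z\in C_J(v)\}.$$
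The level $t_J(v)$ is continuous in $v$, and the cap has interior points. Hence the cap, and with it $\psi_J$, varies continuously. Moreover $\psi_J(v_0)\to0$, while $\psi_J\ge\gamma$ on $V(u')$.

Fix an integer $m\ge2$. For all large $J$, connectedness gives $v_1,\dots,v_m\in V$ with $\psi_J(v_k)=\gamma m^{-3k}$. Write $C_k=C_J(v_k)$.

Shrink $C_k$ by the factor $1-m^{-3}$ toward a maximizer of $g$ on $C_k$. On the resulting subset of $C_k$ we have $g\ge\gamma m^{-3(k+1)}$. Up to a null set, this subset misses every $C_l$ with $l>k$. Its complement in $C_k$ has at most the fraction $nm^{-3}$ of the volume. Thus the set $O$ of points lying in two or more caps satisfies
$$\mu(O)\le\frac{nb}{am^2J}. \tag{3.3}$$

Each $C_k$ contains a point of $U$. As in (3.1), it therefore has a subset $S_k$ within $2\delta$ of $u$ with $\mu(S_k)\ge\kappa/J$. Take $m$ so large that $s_k=\mu(S_k\setminus O)\ge\kappa/(2J)$, and put $c_k=\mu(C_k\setminus O)\le1/J$.

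Let $B_k$ be the event that $C_k\setminus O$ contains exactly one sample point and that this point lies in $S_k$. The sets $C_k\setminus O$ are disjoint, so for $k\ne l$,
$$P(B_k)=Js_k(1-c_k)^{J-1}\ge\kappa/6,$$
$$P(B_k\cap B_l)=J(J-1)s_ks_l(1-c_k-c_l)^{J-2}\le\frac{J}{J-1}P(B_k)P(B_l).$$
By Chebyshev's inequality, the probability that no $B_k$ occurs is at most $6/(m\kappa)+1/(J-1)$. If some $B_k$ occurs and $O$ contains no sample point, then $S_k$ meets $E_J$. With (3.3), this gives
$$\limsup_{J\to\infty}P\{\operatorname{dist}(u,E_J)>2\delta\}\le\frac6{m\kappa}+\frac{nb}{am^2}.$$
Letting $m\to\infty$ proves the first assertion.

For the second, $F(z;E_J)\le f^p(z)+\sqrt n\operatorname{dist}(u,E_J)$. The opposite bound in the limit follows from (2.3) and Proposition 3.2. □

**Proposition 3.4.** If $u\notin E$ is a flat inner point, there is $\gamma>0$ such that
$$\liminf_{J\to\infty}P\{F(u;E_J)\ge\gamma\}>0.$$
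Consequently, $F(u;E_J)$ has no limit in probability.

*Proof.* In some ball of radius $r$ about $u$, the set $K$ coincides with a halfspace $\{z\mid v\cdot(z-u)\le0\}$, where $|v|=1$. This $v$ is the only unit normal at $u$, so $v\ge0$. The set $I=\{i\mid v_i=0\}$ is nonempty because $u\notin E$. We show that, with probability bounded away from zero, the facet of $K_J$ near $u$ has negative multipliers on $I$.

Use coordinates $z=u+\xi-(\tau/J)v$ with $\xi\in v^\perp$. On $K$ we have $|\xi|\le R$ and $\tau\ge0$. Put
$$\lambda_0(\xi)=(n+1)R-\sum_{i\in I}\xi_i,\qquad H=(2n+2)R.$$
Choose vertices $\xi^1,\dots,\xi^n$ of a simplex in $v^\perp$ with $0$ in its interior and $|\xi^k|<r/2$. Choose $\delta\in(0,r/4)$ and disjoint neighborhoods $G_k$ of $(\xi^k,\lambda_0(\xi^k))$ in $\{|\xi|<r/2,\ 0<\tau<H\}$. Take them independent of $J$, and so small that any choice of one point from each $G_k$ has two properties:

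(a) The simplex spanned by the $\xi$-coordinates contains $\{|\xi|\le2\delta\}$.

(b) The affine function $\tau=\lambda(\xi)$ through the points satisfies $0<\lambda<H$ on $\{|\xi|\le R\}$, and decreases in the direction $\mathbf 1_i$ for each $i\in I$.

For $e\in K$, let $e'$ be obtained by replacing $e_i$ with $\max\{e_i,u_i\}$ for each $i\in I$. There is $\gamma>0$ such that
$$\operatorname{dist}(e,W)\le\gamma\ \text{ and }\ \|(e-u)^+\|_\infty\le\gamma\quad\Longrightarrow\quad|e'-u|<\delta. \tag{3.4}$$
Otherwise compactness would give $e\in W$ with $e\le u$ and $e'\ne u$. A nonnegative unit normal at $e$ is then also a normal at $u$, so it equals $v$. Now $v\cdot(u-e)=0$ forces $e'=u$, a contradiction.

For large $J$, each $G_k$ has $\mu$-measure at least $c/J$, and the slab $\{\tau\le H\}$ has measure at most $C/J$, for positive constants $c$ and $C$. Consider the event that each $G_k$ contains exactly one sample point and the slab contains no others. Its probability is at least
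$$J(J-1)\cdots(J-n+1)\,(c/J)^n(1-C/J)^{J-n},$$
which has a positive limit. We also require $u-(r/2)v\in K_J$ and $\Delta(E_J,W)\le\gamma$. These conditions hold with probability tending to one.

On the resulting event, $K_J$ lies in the halfspace $\Pi=\{\tau\ge\lambda(\xi)\}$. Conversely, let $z\in\Pi$ with $|z-u|<\delta$. The ray from $u-(r/2)v$ through $z$ reaches $\tau=0$ at a point with $|\xi|\le2\delta$. By (a) and (b), it meets the simplex of the $n$ selected sample points at or beyond $z$. Hence $z\in K_J$.

Suppose that some $e\in E_J$ has $\|(e-u)^+\|_\infty\le\gamma$. Take $i\in I$ and a small $t>0$. By (b) and (3.4), the point $e'+t\mathbf 1_i$ lies in $\Pi$ at distance less than $\delta$ from $u$. It therefore belongs to $K_J$ and dominates $e$, a contradiction. Thus $F(u;E_J)\ge\gamma$ on this event.

By Proposition 3.2, the only possible limit is $F(u;W)=0$, which is now excluded. □

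As an illustration, let the support in the original variables be the Leontief technology
$$\{(x_1,x_2,y)\mid 1\le x_1,x_2\le9,\ \ 1/2\le y\le\sqrt{\min\{x_1,x_2\}}\},$$
whose efficient frontier is $\{(t,t,\sqrt t)\mid1\le t\le9\}$. Table 1 gives the scores of two activities for $p=1$.

Table 1: True scores and limits of the sample scores

| DMU | $(x_1,x_2,y)$ | $f^1$ | true $\bar f^1$ | true $\hat f^1$ | limit of both sample scores |
|---|---|---|---|---|---|
| 1 | $(4,8,1.9)$ | 0.1 | 4.1 | $\sqrt8-1.9\approx0.93$ | 0.1 |
| 2 | $(4,4,1.7)$ | 0.3 | 0.3 | 0.3 | 0.3 |

Briec's projection of DMU 1 is $(4,8,2)$, a non-flat inner point, so Proposition 3.3 applies. That of DMU 2 is the efficient point $(4,4,2)$, so Proposition 3.2 applies. Both true scores rank DMU 1 as the less efficient. With probability tending to one, both sample scores give the opposite ranking. The point $(1,5,3/4)$ is an example for Proposition 3.4.

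For a fixed positive activity $(x,y)$, the weighted measures of [1] are (2.1) after a change of units. The results of this section therefore hold for them as well.

## 4. A Consistent Revision of the Sample Scores

By Proposition 2.1, a point of $E_J$ far from $E$ can only be supported by normals with a nearly zero component. We exclude such points as targets. Let $\varepsilon_J=\min\{\varepsilon_0,\ell_J^{1/(n+1)}\}$.

**Proposition 4.1.** Under the standing assumption alone, almost surely
$$\sup_{z\in\mathbb R^n}|F(z;E_J(\varepsilon_J))-F(z;E)|\to0.$$

*Proof.* By (2.2) and Proposition 2.1, the supremum is at most $\sqrt n\,(3\eta_J/\varepsilon_J+\omega(2\varepsilon_J))$. This tends to zero by (2.5). □

All revised targets are strongly efficient in $T_J$. The restriction is the convex constraint $v_i\ge\varepsilon_J|v|$ on the multipliers, which can be added to a mixed integer description of the frontier such as that of [4].

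The measure $\hat f^p(\cdot\,;E_J(\varepsilon_J))$ satisfies Axioms B and C, but it may be positive on $E_J$. This cannot be avoided by measures with a fixed Lipschitz constant.

**Proposition 4.2.** Suppose that $F(u;E)>0$ for some $u\in W$. Let $G_J$ be data-dependent functions on $T_J$ that vanish on $E_J$ and have a common nonrandom Lipschitz constant $\Lambda$. Then $G_J(z)$ is inconsistent for $F(z;E)$ at every interior point $z$ of $K$ sufficiently close to $u$.

*Proof.* Choose $\delta\in(0,R]$ with $2\Lambda\delta<F(u;E)-\sqrt n\,\delta$, and let $|z-u|\le\delta$. Then $F(z;E)>2\Lambda\delta$. By Proposition 3.1, with probability at least $\kappa(\delta)/3-o(1)$ we have $z\in T_J$ and $G_J(z)\le2\Lambda\delta$. □

Without the Lipschitz requirement, all three axioms can be kept. For $z\in T_J$, let
$$\mathrm{ADD}_J(z)=\max\{\|u-z\|_1\mid u\in T_J,\ u\ge z\}$$
be the value of the additive model.

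**Proposition 4.3.** The measure $\min\{\hat f^p(z;E_J(\varepsilon_J)),\mathrm{ADD}_J(z)\}$ satisfies Axioms A, B and C on $T_J$ in every sample. At each interior point $z$ of $T$ it converges almost surely to $\hat f^p(z;E)$.

*Proof.* Both terms are nonnegative and nonincreasing. On $T_J$, the second vanishes exactly on $E_J$, and the first vanishes only on $E_J(\varepsilon_J)\subseteq E_J$. This proves the axioms.

Let $z$ be interior to $T$, and choose $e\in E$ with $e\ge z$. For $0\le t<1$, the point $z+t(e-z)$ is interior to $T$, so it eventually belongs to $T_J$. Hence
$$\liminf_{J\to\infty}\mathrm{ADD}_J(z)\ge\|e-z\|_1\ge\hat f^p(z;E).$$
Proposition 4.1 completes the proof. □

## 5. Optimal Rates for Smooth Technologies

Fix $n$, $a$, $R$ and $\rho>0$. For $\beta\in(0,1]$ and $L>0$, let $\mathcal P(\beta,L)$ be the class of laws that satisfy the standing assumption for some $b$, together with two conditions.

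**(S1)** Every boundary point of $K$ lies in a ball of radius $\rho$ contained in $K$.

**(S2)** $\omega(\varepsilon)\le L\varepsilon^\beta$ for $0<\varepsilon\le n^{-1/2}$.

Condition (S1) is the usual rolling ball condition [9]. Condition (S2) limits the part of $E$ on which some multiplier is nearly zero, and it allows $W\setminus E$ to be large. It holds with $\beta=1$ for $C^2$ bodies of positive curvature, whose boundary points are Lipschitz functions of their normals.

No exponent $\beta>1$ is possible. Indeed, (S1) makes the unit normal $(1/\rho)$-Lipschitz, and some efficient point has normal $\mathbf 1_1$, so $\omega(\varepsilon)\ge\rho\varepsilon$.

Put
$$\zeta=\frac{2\beta}{n+(n+2)\beta},\qquad r_J=\ell_J^{\,\zeta}.$$

### 5.1. An estimator attaining the rate

**Proposition 5.1.** There is $C_0=C_0(n,a,R,\rho)$ such that (S1) and (2.4) imply
$$\sigma_J(\varepsilon)\le\bar\sigma_J(\varepsilon)\equiv C_0\,(\ell_J^2/\varepsilon^n)^{1/(n+2)}\qquad\text{for all }\varepsilon\in(0,\varepsilon_0].$$

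*Proof.* Let $e\ne u$ and $v$ be as in (2.6). Put $\sigma=|e-u|$, $d=v\cdot(e-u)$ and $d'=d\rho/R\le\min\{d,\rho\}$. The cap $C=\{z\in K\mid v\cdot z\ge v\cdot u\}$ has depth at least $d$.

By (S1), $C$ contains a cap of depth $d'$ of a ball of radius $\rho$. That cap contains a cylinder of height $d'/2$ and radius $\sqrt{\rho d'/2}$. Hence $C$ contains an ellipsoid with one semiaxis $d'/4$ and $n-1$ longer semiaxes $\sqrt{\rho d'/2}$. Every central hyperplane section of this ellipsoid has $(n-1)$-volume at least $c\,d^{n/2}$, where $c=c(n,R,\rho)>0$.

One of the points $e,u\in C$ is at distance at least $\sigma/2$ from the center of the ellipsoid. The cone from this point over the perpendicular central section lies in $C$. The open halfspace $\{v\cdot z>v\cdot u\}$ contains no sample point, so
$$A_n\ell_J\ge\mu(C)\ge\frac{ac}{2n}\,\sigma d^{n/2}\ge\frac{ac}{2n}\,\sigma\,(\varepsilon\sigma/3)^{n/2}.$$
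Solving for $\sigma$ proves the assertion. □

We let the data choose $\varepsilon$ by setting
$$\tilde F_J(z)=\inf_{0<\varepsilon\le\varepsilon_0}\{F(z;E_J(\varepsilon))+\sqrt n\,\bar\sigma_J(\varepsilon)\}. \tag{5.1}$$
This estimator uses $a$, $R$ and $\rho$, but neither $\beta$ nor $L$. For $F=\hat f^p$ it satisfies Axioms B and C.

**Proposition 5.2.** There is a constant $C$, depending only on the class, such that for all large $J$ and every $\mu\in\mathcal P(\beta,L)$, with probability at least $1-J^{-2}$,
$$0\le\tilde F_J(z)-F(z;E)\le Cr_J\qquad\text{for all }z\in\mathbb R^n.$$

*Proof.* Assume (2.4). By (2.2) and Propositions 2.1 and 5.1, the expression in braces in (5.1) lies between
$$F(z;E)\qquad\text{and}\qquad F(z;E)+\sqrt n\,\bigl(2\bar\sigma_J(\varepsilon)+L(2\varepsilon)^\beta\bigr).$$
Take $\varepsilon=r_J^{1/\beta}$, for which $\bar\sigma_J(\varepsilon)=C_0r_J$. □

### 5.2. A matching lower bound

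**Proposition 5.3.** Let $n\ge3$, $\rho\le1$, $R\ge5$, $a\le5^{-n}$ and $L\ge L_0$, where $L_0$ depends only on $n$. For each $\beta\in(0,1]$ there is $c>0$ with the following property. For all large $J$ and every estimator $G_J$, some $\mu\in\mathcal P(\beta,L)$ satisfies
$$P\Bigl\{\sup_{z\in K}|G_J(z)-F(z;E)|\ge cr_J\Bigr\}\ge\frac13.$$
For $p=2$, the supremum may be replaced by the error at one fixed interior activity.

*Proof.* We start from a body with a cylindrical weakly efficient part. A thin, slightly tilted cut makes a piece of this part strongly efficient while removing little volume.

*Step 1: the bodies.* Let $B$ be the unit ball and $S_+$ the set of nonnegative unit vectors. Put
$$Q_0=B+[-1,0]\mathbf 1_n,\qquad K^0=Q_0+B.$$
Their efficient frontiers are $S_+$ and $2S_+$. Take $\alpha>0$ so small that $s=\alpha^\beta\le1/(8\sqrt n)$, and let $d=3\alpha s$. Then $\alpha\le s$ and $2d\le6s^2$.

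For a unit vector $\theta\in\mathbb R^{n-1}$ with all components at least $n^{-1/2}$, define
$$\nu=(\sqrt{1-\alpha^2}\,\theta,\ \alpha),\qquad Q=\{z\in Q_0\mid\nu\cdot z\le1-d\},\qquad K^\theta=Q+B.$$
The unit vector $\nu$ satisfies $\nu\ge\alpha\mathbf 1$. All these bodies satisfy (S1) and have diameter at most 5, so their uniform densities are at least $5^{-n}$. Let $\Phi=\{q\in Q\mid\nu\cdot q=1-d\}$ be the cut face.

The point $(\theta,-t)$ belongs to $\Phi$ for $t=3s-(1-\sqrt{1-\alpha^2})/\alpha\in[3s-\alpha,3s]$. Hence $e^\theta=(\theta,-t)+\nu$ maximizes $\nu\cdot z$ over $K^\theta$ and is efficient there. Its last coordinate lies in $[-3s,-s]$, whereas points of $2S_+$ have a nonnegative last coordinate. Therefore
$$\text{the true score of }e^\theta\text{ is }0\text{ in }K^\theta\text{ and at least }s\text{ in }K^0. \tag{5.2}$$

*Step 2: the removed volume.* We claim that every unit normal $v$ of $Q$ at a point $q\in\Phi$ satisfies
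$$\nu\cdot v\ge1-d,\qquad\text{and hence}\qquad|v-\nu|\le\sqrt{2d}. \tag{5.3}$$
If $q$ is interior to $Q_0$, then $v=\nu$. Otherwise $q=v_0-t\mathbf 1_n$, where $v_0$ is the unit normal of $Q_0$ at $q$ and $t\ge0$. Thus $\nu\cdot v_0\ge1-d$. The vector $v$ is a nonnegative combination of $\nu$ and $v_0$ whose coefficients sum to at least one. This proves (5.3).

Let $z\in K^0\setminus K^\theta$, and write $z=q+tv$, where $q$ is its nearest point in $Q$, $|v|=1$ and $t>1$. Then $q\in\Phi$, since otherwise $q$ would also be nearest in $Q_0$. By (5.3), $z$ belongs to the cap
$$D^\theta=\{z\in K^0\mid\nu\cdot z\ge2-2d\}.$$

Write a point of $D^\theta$ as $2q-t\mathbf 1_n$ with $q\in B$ and $t\ge0$. Then $\nu\cdot q\ge1-d$ and $t\le2d/\alpha=6s$. Hence
$$D^\theta\text{ lies within }2\sqrt{2d}\text{ of the segment }2\nu-[0,6s]\mathbf 1_n. \tag{5.4}$$
It also lies in a slab of width $2d$ perpendicular to $\nu$. Consequently the fraction $\tau$ of the volume of $K^0$ that is removed satisfies
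$$\tau\le C\,s\,d^{n/2}=C_1\alpha^{(n+(n+2)\beta)/2}, \tag{5.5}$$
with constants depending only on $n$. By rotational symmetry, $\tau$ does not depend on $\theta$.

Comparing the first $n-1$ coordinates in (5.4) shows that $D^\theta$ and $D^{\theta'}$ are disjoint when $|\theta-\theta'|\ge11s$. Since $n\ge3$, we can choose $m\ge c_1/s$ directions $\theta_1,\dots,\theta_m$ with disjoint caps, where $c_1=c_1(n)>0$.

*Step 3: condition (S2).* For $\varepsilon>\varepsilon_0$, the bound $\omega\le5$ suffices. Let $\varepsilon\le\varepsilon_0$. For $v\in S_+$ and $0\le\gamma\le\varepsilon_0$, put $v[\gamma]=(v+2\gamma\mathbf 1)/|v+2\gamma\mathbf 1|$. Then
$$v[\gamma]\ge\gamma\mathbf 1,\qquad|v[\gamma]-v|\le4\sqrt n\,\gamma.$$
This proves (S2) for $K^0$. For $K^\theta$, note that $2v[\gamma]\in E(\gamma)$ whenever $\gamma>0$ and $v[\gamma]\in Q$.

An efficient point of $K^\theta$ has the form $e=q+v$, where $q$ is efficient in $Q$ and $v\in S_+$ is a normal of $Q$ at $q$. If $q\notin\Phi$, then $q$ is efficient in $Q_0$, so $q=v$ and $e=2v$. If $q\in\Phi$, then $e\in D^\theta$ by (5.3), and $|e-2\nu|\le11s$ by (5.4). There are three cases.

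(i) Suppose $\varepsilon>\alpha$. In either situation, $e$ is within $11s$ of $2v_0$ for some $v_0\in S_+$. Take $\gamma=\max\{\varepsilon,4s\}$. The last coordinates give $|v_0[\gamma]-\nu|\ge3s>\sqrt{2d}$, so $v_0[\gamma]\in Q$. Since $s\le\varepsilon^\beta$,
$$\operatorname{dist}(e,E(\varepsilon))\le11s+8\sqrt n\,\gamma\le(11+32\sqrt n)\varepsilon^\beta.$$

(ii) Suppose $\varepsilon\le\alpha$ and $q\in\Phi$. Let $v'$ be the normalization of $(1-\varepsilon/\alpha)v+(\varepsilon/\alpha)\nu$. It is a normal of $Q$ at $q$, and $v'\ge\varepsilon\mathbf 1$. Thus $q+v'\in E(\varepsilon)$. By (5.3), its distance from $e$ is
$$|v'-v|\le2(\varepsilon/\alpha)\sqrt{2d}\le5\varepsilon\alpha^{\beta-1}\le5\varepsilon^\beta.$$

(iii) Suppose $\varepsilon\le\alpha$ and $q\notin\Phi$. If $v[\varepsilon]\in Q$, use the point $2v[\varepsilon]$. Otherwise $v[\gamma]\in\Phi$ for some $\gamma\in(0,\varepsilon)$, and case (ii) applies to $2v[\gamma]$. Either way, $\operatorname{dist}(e,E(\varepsilon))\le(5+8\sqrt n)\varepsilon^\beta$.

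Hence all the uniform laws belong to $\mathcal P(\beta,L)$ if $L\ge L_0=11+32\sqrt n$.

*Step 4: the sample cannot detect the cut.* We use the standard comparison with a mixture of alternatives; see [9] for a related bound for the Hausdorff distance. Choose
$$\alpha=\left(\frac{\zeta\ell_J}{4C_1}\right)^{2/(n+(n+2)\beta)}.$$
Then $s$ is a constant multiple of $r_J$, and (5.5) gives $(1-\tau)^{-J}\le J^{\zeta/2}$ for large $J$.

Let $P_0$ and $P_k$ be the laws of a uniform sample from $K^0$ and $K^{\theta_k}$. The likelihood ratio $X_k=dP_k/dP_0$ equals $(1-\tau)^{-J}$ if the sample misses $K^0\setminus K^{\theta_k}$, and zero otherwise. By disjointness, for $k\ne l$,
$$\mathbb E_0X_kX_l=\frac{(1-2\tau)^J}{(1-\tau)^{2J}}\le1.$$
Therefore
$$\operatorname{Var}_0\Bigl(\frac1m\sum_kX_k\Bigr)\le\frac{(1-\tau)^{-J}}{m}\le\frac{sJ^{\zeta/2}}{c_1}\to0.$$
It follows that, uniformly over events $\mathcal A$,
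$$P_0(\mathcal A^c)+\frac1m\sum_kP_k(\mathcal A)\ge1-o(1). \tag{5.6}$$

Let $\mathcal A$ be the event that $G_J(e^{\theta_k})\ge s/2$ for every $k$. By (5.2), the error is at least $s/2$ on $\mathcal A^c$ under $P_0$, and on $\mathcal A$ under each $P_k$. Now (5.6) proves the first assertion.

For $p=2$, take $z^*=(0,\dots,0,-1/2)$, which is interior to all the bodies. Its true score in $K^0$ is $\sqrt{17}/2$. In $K^\theta$ it is at most
$$|e^\theta-z^*|\le\sqrt{4+(1/2-s)^2}\le\sqrt{17}/2-s/5.$$
Apply (5.6) to the event $G_J(z^*)\ge\sqrt{17}/2-s/10$. □

We compare this rate with that of Briec's measure. Let $p^*$ be the exponent conjugate to $p$. For $z\in T$ we have the dual formula [8]
$$f^p(z)=\min\{h(v)-v\cdot z\mid v\ge0,\ \|v\|_{p^*}=1\}.$$
Replacing $h$ by $h_J$ changes the value by at most $\sqrt n\,\eta_J$. Under (S1), this is of order at most $\ell_J^{2/(n+1)}$ [9, 10]. For $\beta=1$, the optimal rate for $\bar f^p$ and $\hat f^p$ is $\ell_J^{1/(n+1)}$, the square root of that order. For $\beta<1$ it is slower still.

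The usual sample scores are not even consistent throughout these classes. In $K^0$, the point $(2\theta,-1/2)$ belongs to $W$ and has true score $1/2$, so Proposition 3.2 applies.

## 6. Conclusions and Future Research

In our sampling model, a least distance score on the strongly efficient frontier is consistent exactly when admitting the weakly efficient points of the support as targets would not change it. Slacks along non-flat inner parts of that frontier become invisible in large samples, and rankings may be reversed. Restricting the multipliers of the targets restores consistency. On the smooth classes of Section 5 with $n\ge3$, it also attains the minimax rate.

Several questions remain. We have not determined the limit distribution of the score on flat parts, the exact rate for $n=2$, or the optimal rates without (S1). Estimator (5.1) adapts to $\beta$ and $L$, but needs bounds on the density, the diameter and the rolling radius. The conical model for constant returns to scale and the side-constrained measures of [1] require separate analyses.
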